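# A Fourth-Root Law for Distributionally Robust Policy Evaluation on Shared Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust policy iteration (Smirnova, Dohmatob and Mary, 2019) guards against estimation error by letting an adversary re-weight the policy's actions within a KL ball of radius $\epsilon$. We determine what this protection costs when the same $n$ samples per state-action pair of a finite discounted MDP are used to choose the policy and to evaluate it. Call a learner safe if, in every MDP and at every state, its robust value is in expectation at most the true value of its policy, up to a slack of order $(\log n)/n$. Suppose there are at least two states and two actions, $\gamma\ge1/2$, $\epsilon\le1$, and $n\sqrt\epsilon/\log^2 n$ exceeds a polynomial in the problem size and the horizon. We prove that the minimax sub-optimality of safe learners is then

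$$(1-\gamma)^{-3/2}\,n^{-1/2}\,\epsilon^{-1/4},$$

up to a logarithmic factor. For radii $\epsilon\propto n^{-\eta}$ with $0<\eta<2$, the best safe rate is therefore $n^{-(2-\eta)/4}$. The rate $n^{-\eta}$ suggested by the original analysis can be improved when $\eta<2/5$ and is unattainable when $\eta>2/5$.

## 1. Introduction

An agent that learns from a replay buffer tends to overrate its own policy, because it prefers the actions whose samples were lucky. When its value estimate is used to decide whether the policy can be deployed, the estimate should err on the low side.

Smirnova et al. (2019) proposed an inexpensive way to lower the estimate. The policy is evaluated under the worst action distribution in a KL ball around it, and the estimated rewards and transitions are left unchanged. The radius decays like $n^{-\eta}$ in the visit count, with $\eta=1/2$ as the suggested choice. Their Theorem 1 states that the resulting values are lower bounds and converge at the rate of the radius. That analysis uses exact Bellman operators, so the sampling noise that motivates the method does not enter it.

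In this work, we include the noise and ask how fast any learner can converge while the re-weighted value remains a lower bound in expectation. The learner may be randomized and may use the buffer in any way. Only the evaluation step is prescribed.

A heuristic calculation predicts the answer. Put $H=1/(1-\gamma)$. A policy chosen from $k$ of the $n$ samples loses about $\sqrt{H^3/k}$, and the whole buffer overrates it by a fraction $k/n$ of that amount. The adversary subtracts about $\sqrt\epsilon$ times the spread of the action values. On hard instances, this spread is comparable to the loss. Safety thus requires $k\lesssim n\sqrt\epsilon$: in effect, only a fraction $\sqrt\epsilon$ of the data can be spent on improving the policy.

Our contributions are the following.

- We prove the predicted lower bound for all learners (Theorem 1).
- We match it up to a logarithm when $n\sqrt\epsilon$ is large enough, with safety at every state up to a slack of order $(\log n)/n$ (Theorem 2). The matching learner usually returns the empirically *worst* near-optimal policy.
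- We show that, already with two actions, Boltzmann policies with a data-independent temperature pay $\epsilon^{-1/2}$ in place of $\epsilon^{-1/4}$ when the radius and the slack are small (Proposition 2).

For $\eta=1/2$, the best safe rate is $n^{-3/8}$ up to a logarithm, and those Boltzmann policies cannot beat $n^{-1/4}$.

## 2. Preliminaries

An MDP $M$ has $S$ states, $A\ge2$ actions and discount $\gamma\in[0,1)$. Each pair $(s,a)$ has a joint law for a reward in $[0,1]$ and a next state. We write $r$ for the mean reward, $P$ for the transition kernel, $V^\pi,V^*,Q^*$ for the usual value functions, and $\pi^*$ for an optimal policy. Policies are stationary.

Vector inequalities hold componentwise, and $\|\cdot\|$ is the maximum norm. The letters $c,C$ denote positive universal constants that may change between occurrences. We set $H=1/(1-\gamma)$ and $L=\log(SAn)$.

For a function $h$ on state-action pairs, let $\mathcal V^\pi[h]$ be the value of $\pi$ with reward $h$ and the true kernel $P$. Define the *gap* $G(s,a)=V^*(s)-Q^*(s,a)$ and the *loss* $\ell^\pi=V^*-V^\pi$. Then $\ell^\pi=\mathcal V^\pi[G]$.

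The *buffer* holds $n$ independent draws from each pair, independently across pairs. It defines an empirical MDP $\hat M$, whose quantities carry hats. A *learner* is a possibly randomized map from the buffer to a policy $\pi$. Following Smirnova et al. (2019), let

$$\mathcal U_\epsilon(\pi)=\{q:\ D_{\rm KL}(q(\cdot|s)\,\|\,\pi(\cdot|s))\le\epsilon\ \text{ for all }s\}.$$

The *robust value* $\tilde V$ is the fixed point of their adversarial Bellman operator $V\mapsto\min_{q\in\mathcal U_\epsilon(\pi)}\hat{\mathcal T}^qV$, computed on the buffer. The constraint separates over states, so

$$\tilde V=\min_{q\in\mathcal U_\epsilon(\pi)}\hat V^q. \tag{1}$$

We measure a learner by the sub-optimality of its policy and the error of its robust value:

$$\mathrm{Reg}=\sup_M\max_s\mathbb E\,\ell^\pi(s),\qquad \mathrm{Err}=\sup_M\mathbb E\|\tilde V-V^*\|.$$

The suprema range over all MDPs with the given $S,A,\gamma$.

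## 3. Limits of distributionally robust policy evaluation

Section 3.1 identifies a notion of safety that re-weighting can deliver. Section 3.2 bounds its cost from below, and Section 3.3 treats Boltzmann policies.

### 3.1. Safety under estimation errors

Re-weighting cannot give a high-probability lower bound, since every action may be overestimated at once.

**Proposition 1.** *Fix a state $s$. There is an MDP in which, for every $n$, every radius and every learner,*

$$\mathbb P\big(\tilde V(s)\ge V^*(s)+H/\sqrt{8n}\big)\ge24^{-A}.$$

*Proof.* A weighted sum $Y$ of independent random signs satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives

$$\mathbb P(Y^2\ge\mathbb EY^2/2)\ge1/12. \tag{2}$$

Take absorbing states with Bernoulli$(1/2)$ rewards. By (2) and symmetry, each empirical reward at $s$ is at least $1/2+1/\sqrt{8n}$ with probability at least $1/24$. These $A$ events are independent. When they all occur, every average of the empirical rewards obeys the same bound. ∎

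We therefore ask for safety in expectation.

**Definition 1 (Safe learner).** For $b\ge0$, a learner is *$b$-safe* if, in every MDP and at every state,

$$\mathbb E\tilde V(s)\le\mathbb EV^\pi(s)+b.$$

We will take $b$ of order $(\log n)/n$. Up to the logarithm, this is the order of the bias of $\hat V^\pi$ for a policy fixed before seeing any data (Mannor et al., 2007).

### 3.2. Lower bound for all learners

**Theorem 1 (Cost of safety).** *Let $S,A\ge2$, $\gamma\ge1/2$, $\epsilon\in[0,1]$ and $n\ge CH\log A$. Put $\sigma=\sqrt{H^3\log A/n}$. Every $b$-safe learner satisfies*

$$\mathrm{Reg}\ge c\min\left\{H,\ \frac{\sigma}{\epsilon^{1/4}},\ \frac{\sigma^2}{b}\right\},\qquad \mathrm{Err}\ge\mathrm{Reg}-b,$$

*where division by zero gives $+\infty$.*

*Proof.* See Appendix A.1. ∎

**Remark.** For fixed $S,A,\gamma$, taking $\epsilon=0$ and $b=O((\log n)/n)$ gives $\mathrm{Reg}=\Omega(1/\log n)$. The slack alone therefore permits no polynomial rate. The rates of Section 4 depend on the adversary.

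### 3.3. Boltzmann policies

The entropy-regularized scheme of Smirnova et al. (2019) chooses $\pi(a|s)\propto\exp(\hat Q(s,a)/\alpha)$, where $\hat Q=\hat r+\gamma\hat PV$ for a value estimate $V$. We allow any $V$ and evaluate the policy by (1).

**Proposition 2.** *Let $A=2$, $0<\epsilon\le c$ and $b\le H\sqrt{\epsilon/n}$. Let $\alpha>0$ be non-random, possibly depending on $n$ and $\epsilon$. If the Boltzmann learner is $b$-safe, then*

$$\mathrm{Reg}\ge cH\min\{1,(n\epsilon)^{-1/2}\}.$$

*Proof.* At an absorbing state, $V$ cancels from the policy. Give both actions Bernoulli$(1/2)$ rewards and put $Y=|\hat r_1-\hat r_2|$, so that $\mathbb EY^2=1/(2n)$. By Pinsker's inequality,

$$\frac{\tilde V}{H}\ge\frac{\hat r_1+\hat r_2}{2}+\frac Y2\tanh\frac{Y}{2\alpha}-Y\sqrt{\epsilon/2}.$$

Taking expectations and using (2), safety implies $\tanh(1/(4\alpha\sqrt n))\le72\sqrt\epsilon$. Hence $\alpha\ge c/\sqrt{n\epsilon}$.

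Now take deterministic rewards $0$ and $\min\{\alpha,1\}$. The policy gives the worse action probability at least $1/(1+e)$, which proves the claim. ∎

## 4. A matching learner

The heuristic of Section 1 suggests choosing the policy on a subsample. The difficulty lies at states whose actions are nearly tied. There, selection still creates optimism, but the adversary has almost nothing to subtract. A single policy must also handle tied and untied states that feed into each other.

We combine two sources of pessimism. Choosing an empirically poor policy produces a negative bias when the differences between policies are mostly noise. Mixing a good policy with a poor one gives the adversary room to act when the differences are real.

### 4.1. The worst near-optimal policy

**Definition 2 (Admissible policy).** A policy is *$R$-admissible* in an MDP if its loss is at most $R$ at every state and it uses only actions of gap at most $R$.

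**Lemma 1.** *In any MDP and for any $R>0$, there is an $R$-admissible policy $\pi^-$ such that $V^{\pi^-}\le V^\pi$ for every $R$-admissible $\pi$. Moreover, $(1-\lambda)\pi^*+\lambda\pi^-$ is $R$-admissible for all $\lambda\in[0,1]$.*

*Proof.* The operator

$$[\mathcal Bw](s)=\min\Big\{R,\ \max_{a:\,G(s,a)\le R}[G+\gamma Pw](s,a)\Big\}$$

is a monotone $\gamma$-contraction of $[0,R]^S$. Let $w$ be its fixed point.

The quantity $[G+\gamma Pw](s,a)$ is at most $w(s)$ for an optimal action and at least $w(s)$ for a maximizing action. Mixing the two at each state gives a policy $\pi^-$ with $\langle\pi^-,G+\gamma Pw\rangle=w$. Thus $\ell^{\pi^-}=w$, and $\pi^-$ is admissible.

Any admissible $\pi$ satisfies $\ell^\pi\le\mathcal B\ell^\pi$, so $\ell^\pi\le w$. Finally, a mixture $\mu$ of $\pi^*$ and $\pi^-$ uses only permitted actions and satisfies $\langle\mu,G+\gamma Pw\rangle\le w$. Hence $\ell^\mu\le w\le R$. ∎

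We call $\pi^-$ the *worst $R$-admissible policy*. It can be found by iterating $\mathcal B$.

### 4.2. Algorithm and minimax rate

In Algorithm 1, $C_1$ is a sufficiently large universal constant, and ties are broken by a fixed rule.

> **Algorithm 1.**
>
> 1. Set $J=\lceil(\log n)/\sqrt\epsilon\rceil$, $k=\lfloor n/(100J)\rfloor$ and $R=C_1\sqrt{H^3L/k}$.
> 2. Build $\hat M_1$ from the first $k$ draws of each pair, and $\hat M_2$ from the next $100k$.
> 3. Let $\pi^\flat$ be the worst $R$-admissible policy of $\hat M_1$.
> 4. In $\hat M_2$, let $\mu_0$ be an optimal policy and $\mu_1$ the worst $4R$-admissible policy. Put $\mu_\lambda=(1-\lambda)\mu_0+\lambda\mu_1$.
> 5. Set $\lambda_j=1/(1+n^{1-2j/J})$ for $0\le j\le J$.
> 6. Return each of $\mu_{\lambda_0},\dots,\mu_{\lambda_{J-1}}$ with probability $2k/n$. Otherwise return $\pi^\flat$.

The algorithm returns $\pi^\flat$ with probability at least $49/50$. Its output is evaluated by (1) on the whole buffer.

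**Theorem 2 (Safe learning).** *There are universal constants $C_0,C_2$ such that, if $0<\epsilon\le1$ and $n\sqrt\epsilon\ge C_0SH^2L^2$, Algorithm 1 has the following properties.*

**(A) Sub-optimality bound:**

$$\mathrm{Reg}\le CL\sqrt{\frac{H^3}{n\sqrt\epsilon}},\qquad \mathrm{Err}\le C(1+H\sqrt\epsilon)\,L\sqrt{\frac{H^3}{n\sqrt\epsilon}}.$$

**(B) Safety guarantee:** *the algorithm is $b_n$-safe, where $b_n=C_2SAH^3L/n$.*

*Proof.* See Appendices A.2 and A.3. ∎

**Corollary 1 (Fourth-root law).** *Let $S,A\ge2$, $\gamma\ge1/2$, $0<\epsilon\le1$ and $n\sqrt\epsilon\ge CS^2A^2H^3L^2$. Then*

$$c\sqrt{\frac{H^3\log A}{n\sqrt\epsilon}}\ \le\ \inf_{b_n\text{-safe}}\mathrm{Reg}\ \le\ CL\sqrt{\frac{H^3}{n\sqrt\epsilon}}.$$

*If also $\epsilon\le H^{-2}$, the same bounds hold for $\mathrm{Err}$.*

*Proof.* The condition on $n\sqrt\epsilon$ gives $\sigma\epsilon^{-1/4}\le H$ and makes $b_n$ at most a small constant times $\sigma\epsilon^{1/4}$. The middle term in Theorem 1 is then the minimum, and $b_n$ is at most half the resulting bound. Theorem 2 gives the upper bounds. ∎

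**Remark (Radius schedules).** Fix $S,A,\gamma$ as above and let $\epsilon\propto n^{-\eta}$ with $0<\eta<2$. Both minimax errors are $n^{-(2-\eta)/4}$, up to a factor $\log n$. This is faster than $n^{-\eta}$ for $\eta<2/5$ and slower for $\eta>2/5$. Under the safety requirement, shrinking the radius faster slows convergence.

**Remark (Other uncertainty sets).** The lower bound uses only $\|q(\cdot|s)-\pi(\cdot|s)\|_1\le\sqrt{2\epsilon}$. The safety proof uses only that $\mu_{\lambda_{j+1}}$ lies in the uncertainty set of $\mu_{\lambda_j}$, and these policies satisfy $\mu_{\lambda_{j+1}}\ge(1-2\sqrt\epsilon)\mu_{\lambda_j}$. The statement about $\mathrm{Reg}$ therefore also holds for total-variation balls of radius $\tau\le1/2$ and for the sets $\{(1-\tau)\pi+\tau\nu\}$ of Tessler et al. (2019), with $\tau$ in place of $\sqrt\epsilon$.

## 5. Related work

**Robustness in policy space.** The operator and the radius schedule are due to Smirnova et al. (2019), the closest earlier work. Our results concern the statistical guarantee that motivates their scheme, and are not a counterexample to a statement about exact operators. Tessler et al. (2019) study adversarial action perturbations, and Liu et al. (2023) obtain minimax sample complexity for the resulting robust objective. There the perturbation defines the target. Here the target is the nominal value, and the perturbation must absorb estimation error.

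**Robustness in model space.** Shi et al. (2023) and Wang et al. (2026) study the sample complexity of robust MDPs with uncertain transitions. Van Parys et al. (2021) and Li et al. (2025) show that suitable sets around the data distribution give optimal lower confidence bounds in a large-deviations sense. Without a safety constraint, the minimax rate for discounted MDPs is $\sqrt{H^3/n}$ up to logarithms (Azar et al., 2013; Zurek and Chen, 2026). Subtracting a confidence width from the plug-in value preserves that rate. Corollary 1 shows that relying on action re-weighting costs a further factor $\epsilon^{-1/4}$.

**Selection bias.** Smith and Winkler (2006) explain the optimizer's curse by averaging over a prior, as our lower bound does. Russo and Zou (2016) bound selection bias by the information used in selection. Evaluating on held-out data removes this bias (van Hasselt, 2010), so the shared buffer is essential to Theorem 1. Recent work studies bias corrections (Berman et al., 2026) and policies chosen with their later evaluation in mind (Bastani et al., 2025). We know of no earlier minimax bound in terms of the radius of a policy uncertainty set under a safety constraint.

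**Techniques.** The self-loop instance and the total-variance bound adapt ideas of Azar et al. (2013). We use Stein's Gaussian integration by parts and Goldstein's (2010) mean central limit theorem. The quantity $\phi$ in Appendix A.3 is a Gaussian analogue of the offset complexity of Liang et al. (2015).

## 6. Conclusion

When selection and evaluation share a buffer, adversarial re-weighting of actions can offset optimism in expectation, up to a slack of order $(\log n)/n$. In the regime of Corollary 1, the cost is a reduction of the effective sample size from $n$ to $n\sqrt\epsilon$, up to logarithms. We have not determined whether the same rate is attainable with zero slack, or whether the sample-size threshold can be lowered.

## A. Appendix

### A.1. Proof of Theorem 1

The inequality $\mathrm{Err}\ge\mathrm{Reg}-b$ follows directly from Definition 1. We prove the bound on $\mathrm{Reg}$.

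**The instances.** State $0$ has reward $0$. Action $a$ moves from it to state $1$ with probability $p_a$ and otherwise stays. All other states are absorbing with reward $1$. All values and action distributions below refer to state $0$.

With $f(x)=1/(1-\gamma+\gamma x)$, we have $V^q=H-f(\langle q,p\rangle)$ and $\hat V^q=H-f(\langle q,\hat p\rangle)$. The function $f$ is decreasing and satisfies

$$\frac{H}{1+Hx}\le f(x)\le H,\qquad f(x)-f(y)=\gamma f(x)f(y)(y-x). \tag{3}$$

In particular, $f$ is $H^2$-Lipschitz.

Fix $0<D\le H$, and put $m=\sqrt{\log A}$ and $\Delta=D/(Hm)$. Draw $Z\sim N(0,I_A)$ and set

$$p_a=\frac{e^{\Delta Z_a}}{H+e^{\Delta Z_a}},\qquad \bar p=\frac1{H+1}.$$

Expectations now include $Z$. Since $\Delta\le1/m$, the standard bounds for Gaussian maxima give

$$\mathbb E\max_aZ_a\ge cm,\qquad\mathbb E\|Z\|^2\le Cm^2,\qquad\mathbb Ee^{2\Delta\|Z\|}\le C.$$

We have $|p_a-\bar p|\le\Delta|Z_a|e^{\Delta|Z_a|}/H$. By Cauchy–Schwarz, $\mathbb E\|p-\bar p\|\le CD/H^2$, and so $\mathbb E\|p\|\le C/H$. Bernstein's maximal inequality and $n\ge Hm^2$ give

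$$\mathbb E\|\hat p-p\|\le C\Big(m\sqrt{\mathbb E\|p\|/n}+m^2/n\Big)\le C\sigma/H^2.$$

Consequently,

$$\mathbb E\|p-\bar p\|+\mathbb E\|\hat p-\bar p\|\le C(D+\sigma)/H^2. \tag{4}$$

**Step 1: the adversary subtracts little.** By (3) and Pinsker's inequality, $\hat V^\pi-\tilde V\le H^2\sqrt{2\epsilon}\,\|\hat p-\bar p\|$. Hence

$$\mathbb E[\hat V^\pi-\tilde V]\le C\sqrt\epsilon\,(D+\sigma). \tag{5}$$

**Step 2: an accurate policy correlates with $Z$.** Let $\delta=\max_aZ_a-\langle\pi,Z\rangle$. On the event $\Delta\|Z\|\le1$, all $p_a$ are at most $3/H$. On the same range, the map $Z_a\mapsto p_a$ has derivative at least $c\Delta/H$. Thus (3) gives $V^*-V^\pi\ge cH\Delta\delta$ on this event.

Outside the event, $\delta\le2\|Z\|\le2\Delta\|Z\|^2$. Therefore $\mathbb E\delta\le C\,\mathrm{Reg}/(H\Delta)+C\Delta m^2$, and

$$\mathbb E\langle\pi,Z\rangle\ge m\big(c-C\,\mathrm{Reg}/D-CD/H\big). \tag{6}$$

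**Step 3: correlation forces optimism.** Let $W=\gamma f(\langle\pi,p\rangle)f(\langle\pi,\hat p\rangle)$. By (3),

$$\hat V^\pi-V^\pi=\sum_aW\pi_a(\hat p_a-p_a).$$

The function $F_a(Z)=\mathbb E[W\pi_a\mid Z]$ is smooth and bounded, with bounded gradient. The derivative in $Z_a$ of the log-likelihood of the buffer is $n\Delta(\hat p_a-p_a)$. For a fixed buffer and policy, $W$ is nonincreasing in $Z_a$. Therefore

$$\partial_aF_a\le n\Delta\,\mathbb E[W\pi_a(\hat p_a-p_a)\mid Z].$$

Gaussian integration by parts gives $\mathbb E[Z_aF_a]=\mathbb E\,\partial_aF_a$. Summing over $a$,

$$\mathbb E[\hat V^\pi-V^\pi]\ge\frac{\mathbb E[W\langle\pi,Z\rangle]}{n\Delta}. \tag{7}$$

The constant $\bar W=\gamma f(\bar p)^2$ lies in $[H^2/8,H^2]$, and

$$|W-\bar W|\le\min\big\{H^2,\ H^3(\|p-\bar p\|+\|\hat p-\bar p\|)\big\}.$$

By (4), $\mathbb E(W-\bar W)^2\le CH^3(D+\sigma)$. By Cauchy–Schwarz, replacing $W$ with $\bar W$ changes the numerator of (7) by at most $CH^2m\sqrt{(D+\sigma)/H}$.

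**Step 4: conclusion.** Safety holds for each value of $Z$, so it holds on average. Combining (5)–(7) with $H^2m/(n\Delta)=\sigma^2/D$ gives

$$b\ge\frac{\sigma^2}{D}\left(c-C\frac{\mathrm{Reg}}D-C\sqrt{\frac{D+\sigma}H}\right)-C\sqrt\epsilon\,(D+\sigma).$$

Choose $D=\kappa\min\{H,\sigma\epsilon^{-1/4},\sigma^2/b\}$ with a small universal $\kappa\in(0,1)$. Take the constant in the hypothesis on $n$ large enough that $\sigma\le\kappa H$. Multiplying by $D/\sigma^2$ yields

$$C\,\mathrm{Reg}/D\ge c-C\sqrt{2\kappa}-2C\kappa-\kappa\ge c/2. \qquad ∎$$

### A.2. Proof of Theorem 2(A)

For large $C_0$, the hypothesis gives $J\ge2$, $101k\le n$ and

$$k\ge\frac{n\sqrt\epsilon}{400L}\ge\frac{C_0SH^2L}{400}.$$

Write $\hat M_0=\hat M$ and $(k_0,k_1,k_2)=(n,k,100k)$, and put $\rho=R/8$. For $i=0,1,2$, define

$$\xi_i=\hat r_i-r+\gamma(\hat P_i-P)V^*,\qquad X_i^\pi=\mathcal V^\pi[\xi_i],$$

$$u_i=\max_{s,a}\big(|\hat r_i(s,a)-r(s,a)|+\|\hat P_i(\cdot|s,a)-P(\cdot|s,a)\|_1\big).$$

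Let $v(s,a)$ be the variance of the reward plus $\gamma V^*(s')$ for one draw from $(s,a)$. This random variable lies in $[0,H]$.

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which, for $i=0,1,2$ and all policies $\pi$,*

$$u_i\le C\sqrt{SL/k_i}\le\frac1{4H},\qquad\mathcal V^\pi[|\xi_i|]\le\rho.$$

*In particular, $\|\xi_i\|\le\rho$ on $\mathcal E$.*

*Proof.* The bound on $u_i$ follows from Hoeffding's inequality and a union bound over pairs and subsets of states.

Bernstein's inequality and a union bound give $|\xi_i|\le C(\sqrt{vL/k}+HL/k)$. Expanding the variance,

$$v\le\gamma P(V^*)^2+2H-(Q^*)^2\le\gamma P(V^*)^2-(V^*)^2+2H+2HG.$$

Under $\mathcal V^\pi$, the first two terms on the right telescope to $-(V^*)^2\le0$. Hence $\mathcal V^\pi[v]\le2H^2+2H\ell^\pi\le4H^2$. By Cauchy–Schwarz, $\mathcal V^\pi[\sqrt v]\le2H^{3/2}$. Since $k\ge HL$, the claim follows for large $C_1$. ∎

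Subtracting the Bellman equations of the two models gives

$$\hat V_i^\pi-V^\pi=\mathcal V^\pi\big[\hat r_i-r+\gamma(\hat P_i-P)\hat V_i^\pi\big]. \tag{8}$$

It follows that, for all $\pi$,

$$\big\|\hat V_i^\pi-(V^*-\ell^\pi+X_i^\pi)\big\|\le Hu_i\|\hat V_i^\pi-V^*\|. \tag{9}$$

**Lemma 3.** *On $\mathcal E$, for any $R'\ge4\rho$, a policy that is $R'$-admissible in one of $M,\hat M_i$ is $2R'$-admissible in the other.*

*Proof.* By (9) and Lemma 2,

$$\|\hat V_i^\pi-V^*\|\le\tfrac43(\|\ell^\pi\|+\rho),\qquad\|\ell^\pi\|\le\tfrac54\|\hat V_i^\pi-V^*\|+\rho. \tag{10}$$

Taking $\pi=\pi^*$ gives $\hat V_i^*\ge V^*-4\rho/3$. Applying (9) to an optimal policy of $\hat M_i$ gives $\hat V_i^*-V^*\le\rho+\|\hat V_i^*-V^*\|/4$. Thus $\|\hat V_i^*-V^*\|\le4\rho/3$.

Since $\hat Q_i^*-Q^*=\xi_i+\gamma\hat P_i(\hat V_i^*-V^*)$, the gaps in the two models differ by at most $4\rho\le R'$. By (10), a loss of at most $R'$ in either model becomes at most $4R'/3+8\rho/3\le2R'$ in the other. ∎

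By Lemmas 1 and 3, on $\mathcal E$ the policy $\pi^\flat$ and all the $\mu_\lambda$ are $8R$-admissible in $M$. Hence $\mathrm{Reg}\le8R+H/n$.

On $\mathcal E$, the output $\pi$ is also $16R$-admissible in $\hat M$. On the support of $\pi(\cdot|s)$, the values $\hat Q^\pi(s,a)$ therefore lie in $[\hat V^*(s)-32R,\hat V^*(s)]$. Every $q\in\mathcal U_\epsilon(\pi)$ is supported within the support of $\pi$. The performance-difference identity and Pinsker's inequality give

$$0\le\hat V^\pi-\tilde V\le16RH\sqrt{2\epsilon}.$$

With (10), this yields $\mathrm{Err}\le C(1+H\sqrt\epsilon)R+H/n$. Substituting the lower bound on $k$ proves (A). ∎

### A.3. Proof of Theorem 2(B)

Put $\theta=k/n$ and $\beta=SAH^3L/k$. We must show that $\mathbb E[\tilde V-V^\pi]\le C\theta\beta$. All $O(\cdot)$ terms below are in maximum norm, with universal constants.

Call a random policy $\nu$ *regular* if it is $8R$-admissible in $M$ on $\mathcal E$. The policies $\pi^*$, $\pi^\flat$ and $\mu_\lambda$ are regular. For a regular policy and $i=1,2$,

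$$\mathbb E\hat V_i^\nu=V^*-\mathbb E\ell^\nu+\mathbb EX_i^\nu+O(\beta). \tag{11}$$

Indeed, on $\mathcal E$ the remainder in (9) is at most $CH\rho\sqrt{SL/k}\le C\beta$. Outside $\mathcal E$ all terms are $O(H^2)$, so that event contributes $O(H^2/n)$. For the same reason, an inequality between these quantities that holds on $\mathcal E$ holds in expectation up to $O(\beta)$.

The two batches are independent, and $X_i^\pi$ is linear in the centered vector $\xi_i$. Hence

$$\mathbb EX_2^{\pi^*}=\mathbb EX_2^{\pi^\flat}=\mathbb EX_1^{\mu_\lambda}=0. \tag{12}$$

**Step 1: two nonnegative vectors.** Let

$$\Psi(h)=\max_\pi\big(\mathcal V^\pi[h]-\ell^\pi\big).$$

This is the optimal value function for the reward $h-G$. One policy therefore attains the maximum at all states, and $\Psi$ is $H$-Lipschitz in $h$.

Let $\Gamma$ have independent coordinates $\Gamma(s,a)\sim N(0,v(s,a)/k)$. Define

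$$\phi=\mathbb E\Psi(\Gamma),\qquad\omega=\mathbb E\big[\hat V_2^{\mu_0}-\hat V_2^{\mu_1}\big].$$

The vector $\phi$ measures how much noise can be exploited from each state, and $\omega$ measures the spread among near-optimal policies. Clearly $\omega\ge0$, and $\phi\ge\mathbb E\mathcal V^{\pi^*}[\Gamma]=0$.

We use the following theorem of Goldstein (2010). Let $Y_1,\dots,Y_N$ be i.i.d. and centered, with variance $v>0$. Then the Wasserstein-1 distance between $\sum_jY_j/\sqrt{Nv}$ and $N(0,1)$ is at most $\mathbb E|Y_1|^3/(v^{3/2}\sqrt N)$.

In our setting $\mathbb E|Y_1|^3\le Hv$. So each coordinate of $-\xi_1$, $10\xi_2$ or $-10\xi_2$ can be coupled to the corresponding coordinate of $\Gamma$ with mean distance at most $H/k$. Coordinates with $v=0$ vanish. Coupling the coordinates independently and using the Lipschitz bound gives

$$\mathbb E\Psi(-\xi_1)=\phi+O(\beta),\qquad\mathbb E\Psi(\pm10\xi_2)=\phi+O(\beta). \tag{13}$$

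Next, suppose that $\nu$ is $4R$-admissible in $\hat M_2$ on $\mathcal E$. By Lemma 1, on that event

$$\hat V_2^{\pi^*}-\hat V_2^\nu\le\hat V_2^{\mu_0}-\hat V_2^{\mu_1}.$$

Such a policy is regular by Lemma 3, so (11) and (12) give

$$\mathbb E\ell^\nu\le\omega+\mathbb EX_2^\nu+O(\beta). \tag{14}$$

This applies to every $\mu_\lambda$ by Lemma 1. It applies to $\pi^\flat$ by two uses of Lemma 3.

**Step 2: the bias of $\pi^\flat$.** Let $\pi^\circ$ attain $\psi=\Psi(-\xi_1)$. On $\mathcal E$ we have $\|\psi\|\le\rho$, so

$$\ell^{\pi^\circ}=-X_1^{\pi^\circ}-\psi\le2\rho.$$

By the Bellman optimality equation, each action used by $\pi^\circ$ satisfies $G=-\xi_1+\gamma P\psi-\psi\le3\rho$. Thus $\pi^\circ$ is $4\rho$-admissible in $M$, and by Lemma 3 it is $R$-admissible in $\hat M_1$.

It follows that $\hat V_1^{\pi^\flat}\le\hat V_1^{\pi^\circ}$ on $\mathcal E$. Also, $X_1^{\pi^\circ}-\ell^{\pi^\circ}\le X_1^{\pi^\circ}+\ell^{\pi^\circ}=-\psi$. By (11) and (13),

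$$\mathbb EX_1^{\pi^\flat}-\mathbb E\ell^{\pi^\flat}\le-\phi+O(\beta).$$

Using (12) and (14), we obtain

$$\mathbb EX_1^{\pi^\flat}\le\omega-\phi+O(\beta). \tag{15}$$

**Step 3: the bias and spread of the mixtures.** By the definition of $\Psi$,

$$\pm10X_2^{\mu_\lambda}\le\Psi(\pm10\xi_2)+\ell^{\mu_\lambda}.$$

Taking expectations and using (13) and (14) gives, for each $\lambda\in[0,1]$,

$$\big|\mathbb EX_2^{\mu_\lambda}\big|\le\tfrac19(\phi+\omega)+O(\beta). \tag{16}$$

By (11),

$$\mathbb E[V^{\mu_0}-V^{\mu_1}]=\omega-\mathbb EX_2^{\mu_0}+\mathbb EX_2^{\mu_1}+O(\beta).$$

The map $\lambda\mapsto V^{\mu_\lambda}$ is $H^2$-Lipschitz by the performance-difference identity, and $\lambda_0=1-\lambda_J\le1/n$. Therefore

$$\mathbb E\big[V^{\mu_{\lambda_0}}-V^{\mu_{\lambda_J}}\big]\ge\tfrac79\omega-\tfrac29\phi-O(\beta). \tag{17}$$

**Step 4: evaluation on the whole buffer.** Let $q$ be a regular policy determined by the two batches. Put

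$$\zeta_i=\hat r_i-r+\gamma(\hat P_i-P)V^q=\xi_i-\gamma(\hat P_i-P)\ell^q.$$

Equation (8) gives $\|\hat V^q-V^q\|\le H^2u_0$. A second use of (8) gives

$$\|\hat V^q-V^q-\mathcal V^q[\zeta_0]\|\le H^3u_0^2.$$

By Lemma 2 and $u_0\le3$, the right side has expectation $O(SH^3L/n)=O(\theta\beta)$.

Conditionally on the two batches, the remaining draws contribute mean zero to $\zeta_0$. Its conditional mean is therefore $\theta\zeta_1+100\theta\zeta_2$. As in (11), regularity gives $\mathbb E\mathcal V^q[\zeta_i]=\mathbb EX_i^q+O(\beta)$ for $i=1,2$. Hence

$$\mathbb E[\hat V^q-V^q]=\theta\,\mathbb EX_1^q+100\,\theta\,\mathbb EX_2^q+O(\theta\beta). \tag{18}$$

**Step 5: the adversary moves one step along the grid.** The log-odds of $\lambda_j$ and $\lambda_{j+1}$ differ by $h=2(\log n)/J\le2\sqrt\epsilon$. The second derivative of $\log(1+e^t)$ is at most $1/4$, so the KL divergence between the corresponding Bernoulli laws is at most $h^2/8\le\epsilon$. By data processing, $\mu_{\lambda_{j+1}}\in\mathcal U_\epsilon(\mu_{\lambda_j})$.

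Averaging (1) over the last step of the algorithm gives

$$\mathbb E[\tilde V-V^\pi]\le(1-2\theta J)\,\mathbb E\big[\hat V^{\pi^\flat}-V^{\pi^\flat}\big]+2\theta\sum_{j=0}^{J-1}\mathbb E\big[\hat V^{\mu_{\lambda_{j+1}}}-V^{\mu_{\lambda_j}}\big].$$

The true values telescope, so the sum equals

$$\sum_{j=1}^J\mathbb E\big[\hat V^{\mu_{\lambda_j}}-V^{\mu_{\lambda_j}}\big]-\mathbb E\big[V^{\mu_{\lambda_0}}-V^{\mu_{\lambda_J}}\big].$$

Now apply (12) and (15)–(18). Since $2\theta J\le1/50$ and $\phi,\omega\ge0$,

$$\begin{aligned}
\frac{\mathbb E[\tilde V-V^\pi]}{\theta}
&\le\Big(\omega-\frac{49}{50}\phi\Big)+\frac29(\phi+\omega)-\Big(\frac{14}9\omega-\frac49\phi\Big)+C\beta\\
&=-\frac13\omega-\frac{47}{150}\phi+C\beta\ \le\ C\beta.
\end{aligned}$$

This holds at every state. As $\theta\beta=SAH^3L/n$, part (B) follows. ∎
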